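# Style-Induced Forgetting Fades Slowly: A Sharp Long-Time Separation of SFT and RFT on Classification Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

For how long does a teacher's style cost accuracy under supervised fine-tuning (SFT)? In a linear-softmax model with correct demonstrations, Liang, Jin, Balasubramanian and Lai proved that population SFT forgets during a short initial interval, while reinforcement fine-tuning (RFT) does not. We extend this separation to unbounded training times, sampled prompts and task sequences. For teachers of full support, the population SFT error after time $\tau$ is $A\tau^{-1/3}+O(\tau^{-2/3})$ from any checkpoint, and we identify $A$. With step size $\eta$ and batch size $B\ge1$, sampling changes the coefficient by $O(\sqrt{\eta/B})$. From a perfectly fitted, style-free checkpoint, the entire RFT error is $O(\sqrt{\eta/B}\,\tau^{-1/3})$. We give a necessary and sufficient condition for $A>0$, which for two styles per class is exactly the condition of Liang et al. For weak style preferences, we prove matching upper and lower bounds at every step.

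## 1 Introduction

Models fine-tuned on demonstrations often retain less of what they knew than models fine-tuned on rewards (Chen et al., 2026; Shenfeld et al., 2026). Liang et al. (2026) isolated one cause. In their model each answer can be expressed in several *styles*. The teacher is always right but prefers some styles, and a student that imitates this preference moves its decision boundary.

Their main result, Theorem 3, starts both methods from a perfectly fitted checkpoint with no style preference and runs population updates on a second task. RFT keeps zero error. Suppose that the new prompt mean $\mu_2$ is nonzero and that the largest teacher probabilities in the two classes differ by $\Delta_\rho>0$. Then SFT has positive error at training times
$$
0<\tau\le\tau_0=\frac{\|\mu_2\|\,\Delta_\rho}{4\sqrt{2M}\,(\|\mu_2\|^2+2)(\|\mu_2\|+2)},
$$
where $M$ is the number of styles per class. They also show, without a rate, that the SFT error tends to zero, and they describe the separation as a finite-time effect.

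The guaranteed interval is short. In their numerical example $\tau_0\approx0.003$, yet the error still exceeds one percent at $\tau=1000$. For sampled prompts they prove upper bounds on parameter energy, which do not imply a gap in error. This leads to our question:

> *Does the gap between SFT and RFT survive long training on sampled prompts, and how large is it?*

Our main contributions are:

- **The exact long-time error of SFT.** From any checkpoint and over a sequence of tasks, we find the leading term of the error, including its constant, and bound the remainder (Theorems 1 and 2).
- **A finite-sample separation that is uniform in time.** When the constant is positive, expected RFT forgetting is at most $C\sqrt{\eta/B}$ times expected SFT forgetting at all large times. This includes training on one prompt per step (Theorem 2).
- **An exact criterion on the teacher.** We characterize when the constant is positive. For $M=2$ the criterion is precisely $\mu_2\ne0$ and $\Delta_\rho\neq0$. For $M\ge4$ that condition is neither necessary nor sufficient (Theorem 3).
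- **A separation at every step.** For weak preferences, the population SFT error has order $\min(\tau,\tau^{-1/3})$ throughout training, so the threshold $\tau_0$ disappears (Theorem 4).

The exponent $1/3$ is known in other softmax models (Liu et al., 2026; Kühn et al., 2026), and we use the boundary-layer expansion of the latter paper. There the $\tau^{-1/3}$ classification error comes from gradient noise and disappears under population updates. Here the RFT error is of that kind. The SFT error has a deterministic part that no batch size removes.

**Additional related work.** Appendix A discusses other work and the origins of our tools.

## 2 Preliminaries

### 2.1 Problem setup

We use the model of Liang et al. (2026).

**Semantic classes.** The vocabulary consists of two classes $\mathcal A_0,\mathcal A_1$ of $M\ge2$ tokens each. A unit vector $u\in\mathbb R^p$, with $p\ge2$, determines the correct class $b^\star(x)=\mathbf 1\{\langle u,x\rangle>0\}$. We write $x=zu+y$ with $y\perp u$, and $s=\operatorname{sign}z$.

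**Tasks.** Task $t$ has prompts $x\sim N(\mu_t,I_p)$ with $\mu_t\perp u$. Thus $z\sim N(0,1)$ is independent of $y$. The teacher draws a token from a distribution $\rho_{t,b}$ on $\mathcal A_b$, where $b=b^\star(x)$. We assume throughout that every $\rho_{t,b}$ has full support, as in the experiments of Liang et al.

**Policy.** The matrix $W$ has one row $w_a$ per token, and $\pi_W(\cdot\mid x)=\operatorname{softmax}(Wx)$. The prediction is the class of the highest-scoring token. Its error probability on task $r$ is $\mathcal L_r(W)$.

*Notations.* Matrix norms are Frobenius norms, $\varsigma(w)=1/(1+e^{-w})$, and $\operatorname{lse}$ is log-sum-exp. The standard Gaussian density and distribution function are $\phi$ and $\Phi$, and $\phi_0=\phi(0)$. Expectation over a task-$t$ prompt is $\mathbb E_t$.

### 2.2 Learning rules

SFT ascends $\log\pi_W(a^\star\mid x)$, where $a^\star$ is the teacher's token. RFT ascends the probability $\sum_{a\in\mathcal A_{b^\star(x)}}\pi_W(a\mid x)$ of a correct answer. Each step adds $\eta$ times the average gradient over $B$ fresh examples.

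The case $B=1$ is the stochastic algorithm of Liang et al., and $B=\infty$ denotes their population update. We set
$$
\epsilon=\eta/B,\qquad \lambda=2\eta/M,\qquad\text{and always assume}\quad 0<\eta\le\frac{2}{1+\max_{t\ge2}\|\mu_t\|^2}.\tag{1}
$$
For two tasks, this is the step-size range of their convergence result.

### 2.3 Continual learning

Starting from a checkpoint $W_1$, we take $k_t\ge1$ steps on task $t$ to obtain $W_t$, for $t=2,\dots,T$. Put $\tau_t=k_t\eta$ and $\tau=\sum_{t=2}^T\tau_t$. Forgetting is
$$
\mathcal F^{(T)}=\frac1{T-1}\sum_{r<T}\Big(\mathcal L_r(W_T)-\min_{l<T}\mathcal L_r(W_l)\Big).
$$

Positive constants $c,C,\epsilon_0$ may depend on $p$, $M$, $T$, the tasks and $W_1$. They never depend on $\eta$, $B$ or the lengths $k_t$.

## 3 Main Results

We first split the parameters into three channels and describe their behavior under SFT. We then derive the error separation and determine which teachers produce it.

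### 3.1 Margin–offset–style decomposition

Following Liang et al., let $\alpha^{(b)}$ be the mean row of class $b$, and let $\beta_a=w_a-\alpha^{(b)}$ for $a\in\mathcal A_b$. We further write
$$
\Delta\alpha=\alpha^{(1)}-\alpha^{(0)}=\gamma u+v,\qquad v\perp u.
$$
We call $\gamma$ the *margin*, $v$ the *offset* and $\beta$ the *style*. Subtracting a common vector from all rows changes nothing, so we take $\sum_aw_a=0$. Both updates preserve this.

The log-odds of class 1 are
$$
H(x)=\gamma z+\langle v,y\rangle+g_\beta(x),\qquad g_\beta(x)=\operatorname*{lse}_{a\in\mathcal A_1}\langle\beta_a,x\rangle-\operatorname*{lse}_{a\in\mathcal A_0}\langle\beta_a,x\rangle .
$$
Define $D(x)$ in the same way with $\max$ in place of $\operatorname{lse}$. The prediction is $\mathbf 1\{D(x)>0\}$, and the policy gives the wrong class probability $\bar P(x)=\varsigma(-sH(x))$.

Averaging the row updates within each class shows that one example changes $\Delta\alpha$ by
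$$
\lambda s\bar P\,x\quad\text{(SFT)},\qquad\qquad \lambda s\bar P(1-\bar P)\,x=\lambda s\,\varsigma'(H)\,x\quad\text{(RFT)}.\tag{2}
$$
RFT also preserves $\beta=0$. These facts are Theorems 1(i) and 2(i) of Liang et al. By (2), the margin never decreases under either method.

### 3.2 The SFT channels: style settles, the margin grows

As in Appendix D.2 of Liang et al., the population cross-entropy splits as
$$
f_t(W)=S_t(\beta)+\mathbb E_t\log(1+e^{-sH(x)}),\qquad 
S_t(\beta)=\mathbb E_t\Big[\operatorname*{lse}_{a\in\mathcal A_{b^\star}}\langle\beta_a,x\rangle-\sum_{a\in\mathcal A_{b^\star}}\rho_{t,b^\star}(a)\langle\beta_a,x\rangle\Big].\tag{3}
$$
The style loss $S_t$ has a unique minimizer $\beta_t^\star$ (Lemma B.2). Let $\Sigma_t=\mathbb E_t[yy^\top]$, viewed as an operator on $u^\perp$, and set
$$
v_t^\star=-\Sigma_t^{-1}\,\mathbb E_t[g_{\beta_t^\star}(y)\,y].
$$
Write $H_t^\star(y)$ and $D_t^\star(y)$ for the values of $H$ and $D$ at $z=0$ when $(v,\beta)=(v_t^\star,\beta_t^\star)$. Define
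$$
K_t=\frac{\phi_0}{M}\Big(\pi^2+3\,\mathbb E_t[H_t^\star(y)^2]\Big),\qquad A_{r,t}=\phi_0\,\mathbb E_r|D_t^\star(y)|.\tag{4}
$$

**Theorem 1 (Long-time SFT dynamics).** *Fix any checkpoint $W_1$. There are $\epsilon_0,C>0$ such that, whenever $\epsilon\le\epsilon_0$ and $\tau_T\ge\tau^{3/5}$, the channels of the SFT checkpoint $W_T$ satisfy:*

*(i) (Style and offset)* $\quad\mathbb E\big[\|\beta-\beta_T^\star\|^2+\|v-v_T^\star\|^2\big]\le C(\epsilon+\tau^{-2/3})$.

*(ii) (Margin)* $\quad\mathbb E\big|\gamma^3-\sum_{t=2}^TK_t\tau_t\big|\le C(\sqrt\epsilon+\tau^{-1/3})\,\tau$.

See Appendix C.1 for the proof. For two tasks, the condition $\tau_T\ge\tau^{3/5}$ just says $\tau\ge1$.

The final style and offset are set by the last task, while the margin accumulates over all tasks. The offset is the best linear correction to the distortion $g_\beta$ on the true boundary. That distortion is generally nonlinear, so part of it remains.

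### 3.3 From settled style to long-time error

The starting condition of Liang et al. is

**(a)** $\mathcal L_1(W_1)=0$ and $\beta(W_1)=0$.

Equivalently, $W_1$ has $v=0$, $\beta=0$ and a positive margin. Such a checkpoint is perfect on every task, so $\mathcal F^{(T)}=\frac1{T-1}\sum_{r<T}\mathcal L_r(W_T)$.

**Theorem 2 (Long-time error separation).** *Fix $W_1$. There are $\epsilon_0,c,C>0$ such that the following hold for $\epsilon\le\epsilon_0$ and every task $r$.*

*(i) (RFT) Under (a), for every training schedule,*
$$
\mathbb E\,\mathcal L_r(W_T)\le C\sqrt\epsilon\,\min(\tau^{1/2},\tau^{-1/3}).
$$

*(ii) (SFT) With or without (a), if $\tau_T\ge\tau^{3/5}$, then*
$$
\mathbb E\left|\mathcal L_r(W_T)-\frac{A_{r,T}}{\big(\sum_{t=2}^TK_t\tau_t\big)^{1/3}}\right|\le C\big(\sqrt\epsilon+\tau^{-1/3}\big)\,\tau^{-1/3}.
$$

*(iii) (Separation) Suppose that (a) holds and $A_{1,T}>0$. Whenever $\tau\ge C$ and $\tau_T\ge\tau^{3/5}$,*
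$$
\mathbb E\,\mathcal F^{(T)}_{\rm SFT}\ge c\,\tau^{-1/3},\qquad \mathbb E\,\mathcal F^{(T)}_{\rm RFT}\le C\sqrt{\eta/B}\;\,\mathbb E\,\mathcal F^{(T)}_{\rm SFT}.
$$

See Appendix C.2 for the proof.

For two tasks and population updates, (i) recovers zero RFT error, and (ii) becomes
$$
\mathcal L_r(W_2)=A_{r,2}\,(K_2\tau)^{-1/3}+O(\tau^{-2/3}).\tag{5}
$$
The leading term does not depend on the checkpoint. When it is positive, halving the forgetting asymptotically takes eight times as much training.

### 3.4 Which teachers cause lasting forgetting

Fix a task $t$, and abbreviate $m=\|\mu_t\|$ and $\rho_b=\rho_{t,b}$. Let $Z\sim|N(0,1)|$ and $Y\sim N(m,1)$ be independent. For a positive probability vector $\rho\in\mathbb R^M$, minimize
$$
\mathbb E\big[\operatorname{lse}(\zeta Z+\omega Y)-\langle\rho,\zeta Z+\omega Y\rangle\big]\qquad\text{over }\zeta,\omega\in\mathbb R^M.\tag{6}
$$
The minimizer is unique up to adding constant vectors to $\zeta$ and $\omega$. Let $\omega(\rho)$ be the version with $\mathbb E[Y\operatorname{lse}(\omega Y)]=0$. Put
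$$
\delta_+=\max\omega(\rho_1)-\max\omega(\rho_0),\qquad\delta_-=\min\omega(\rho_1)-\min\omega(\rho_0),\qquad\Delta_\rho=\max\rho_1-\max\rho_0 .
$$

**Theorem 3 (Positivity of the constant).** *If $m=0$, then $A_{r,t}=0$. If $m>0$, then with $m_r=\langle\mu_r,\mu_t\rangle/m$ and $\Psi(w)=w\Phi(w)+\phi(w)>0$,*
$$
A_{r,t}=\phi_0\big(|\delta_+|\,\Psi(m_r)+|\delta_-|\,\Psi(-m_r)\big).\tag{7}
$$
*Hence $A_{r,t}>0$ if and only if $(\delta_+,\delta_-)\ne(0,0)$. Moreover, for $m>0$:*

*(i) (One favored style) Suppose each $\rho_b$ gives equal probability to all tokens other than a most likely one, as always holds for $M=2$. Then $A_{r,t}>0$ if and only if $\Delta_\rho\ne0$.*

*(ii) (One uniform class) If exactly one of $\rho_0,\rho_1$ is uniform, then $A_{r,t}>0$.*

*(iii) (Large mean) Let $\mathsf H$ be the entropy of $\rho$, and let $l_a=\log\rho(a)$. As $m\to\infty$, locally uniformly in $\rho$,*
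$$
m\,\omega_a(\rho)=l_a+\frac1{m^2}\Big(\mathsf H-\frac{\pi}{\pi-2}(l_a+\mathsf H)-\frac12(l_a+\mathsf H)^2\Big)+O(m^{-4}).\tag{8}
$$
*Thus $A_{r,t}>0$ for all large $m$ if either $\Delta_\rho\ne0$ or $\min\rho_1\ne\min\rho_0$.*

*(iv) (Exceptional teachers) For every $M\ge4$ and all large $m$, some teacher has $\Delta_\rho\neq0$ and $A_{r,t}=0$.*

See Appendix C.3 for the proof.

By (iii) and (iv), the short-time condition $\Delta_\rho\ne0$ cannot replace our criterion in general. The teachers in (iv) cause forgetting at first, but their population error is $O(\tau^{-2/3})$.

### 3.5 Separation at every step

For weak preferences we can cover the whole trajectory. Let $\tilde\rho\in\mathbb R^{2M}$ have entries $\rho_{2,b}(a)-1/M$, and put
$$
\bar\Delta=|\max\rho_{2,1}-\max\rho_{2,0}|+|\min\rho_{2,1}-\min\rho_{2,0}|.
$$

**Theorem 4 (Two-sided bounds at all times).** *Assume (a), $T=2$ and $\mu_2\ne0$. There are $c_*,c,C>0$, independent of the teacher, such that if $0<\|\tilde\rho\|^2\le c_*\bar\Delta$, then population SFT satisfies*
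$$
c\,\bar\Delta\min(\tau,\tau^{-1/3})\le\mathcal L_r(W_2)\le C\,\bar\Delta\min(\tau,\tau^{-1/3})
$$
*for $r\in\{1,2\}$ and every $k_2\ge1$.*

See Appendix C.4 for the proof. Any teacher with $\Delta_\rho\ne0$ meets the hypothesis once it is mixed with enough of the uniform teacher.

## 4 Numerical Comparison

We ran no new simulations, but (5) can be checked against Appendix D.3 of Liang et al. Their example has $M=2$, parallel means of norms 2 and 3, and teachers $(0.5,0.5)$ and $(0.99,0.01)$.

Truncating (8) gives $\delta_+\approx0.20$ and $\delta_-\approx-1.2$. Dropping the $H^\star$ term in (4) gives $K_2\approx1.97$. At $\tau=1000$, equations (5) and (7) then predict errors of about $1.3\%$ and $1.9\%$ on the two tasks. The reported values are $1.25\%$ and $1.81\%$. This approximate calculation plays no part in the proofs.

## 5 Conclusion

In this model, the advantage of RFT persists through long training and under prompt sampling. SFT settles on a fixed distortion of the decision boundary. Unless that distortion vanishes, it recovers only as fast as its margin grows, like $\tau^{1/3}$. The RFT error is then smaller by a factor $O(\sqrt{\eta/B})$.

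**Limitations.** We require teachers of full support, and the constants in the remainders are not explicit. For strong preferences, a bounded range of times between $\tau_0$ and the onset of Theorem 2(iii) remains uncovered. As in Liang et al., the RFT bound needs a style-free start and exact summation over actions.

## Appendix A. Literature Review

**Theories of the SFT–RFT gap.** Shenfeld et al. (2026) and Balasubramanian and Kasiviswanathan (2026) explain retention through the divergences that the two methods control. Cheng et al. (2026) and Uemura and Suzuki (2026) compare SFT with RL and with self-distillation, respectively, in models of reasoning. For style-induced error, the strongest earlier result we know is that of Liang et al. (2026). We take from them the model, the identities (2) and (3), and the pairing argument that gives the sign of the RFT drift.

**One-third laws.** The exponent appears already for the online perceptron (Biehl and Riegler, 1994). Liu et al. (2026) derive it for the softmax loss of a student aligned with its teacher. Kühn et al. (2026) treat hard labels and centered inputs in an infinite-dimensional limit under a symmetry ansatz. They obtain a margin drift of the same form as Lemma B.1(iii), and a noise-driven error with the scaling of Theorem 2(i). Our setting has finite dimension, shifted inputs, soft labels and changing tasks, and the RFT objective is nonconvex.

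**Implicit bias and drift arguments.** On finite data, gradient descent can converge in one subspace and diverge in another (Ji and Telgarsky, 2019; Thrampoulidis, 2024). Theorem 1 has this structure, although Gaussian prompts have no separation gap. Our exponential drift arguments follow Hajek (1982), and the use of the hyperbolic cosine follows Pinelis (1994).

## Appendix B. Supporting lemmas

Put $n=1+\|v\|+\|\beta\|$. Set $\kappa=n/\gamma$ if $\gamma>0$, and $\kappa=\infty$ otherwise. Both $\operatorname{lse}$ and $\max$ are 1-Lipschitz in the supremum norm, so
$$
\big|sH(x)-\gamma|z|-sH(y)\big|\le2\|\beta\||z|,\qquad|H(y)|\le2n\|y\|,\tag{B.1}
$$
and the same holds for $D$. For the same reason, $H(y)$ and $D(y)$ are $C\|y\|$-Lipschitz in $(v,\beta)$.

**Lemma B.1 (Boundary layer).** *Let $\gamma>0$, and fix $L\ge0$ and $\ell\in\{0,1,2,3\}$. For every task $t$:*

*(i)* $\mathbb E_t[\bar P\,|z|^\ell e^{L\|x\|}]\le C\kappa^{\ell+1}$.

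*(ii)* $\mathbb E_t[s\bar P\,y]=-\phi_0\gamma^{-1}\,\mathbb E_t[H(y)y]+O(\kappa^2)$.

*(iii)* $\mathbb E_t[|z|\bar P]=\phi_0\gamma^{-2}\big(\pi^2/6+\mathbb E_t[H(y)^2]/2\big)+O(\kappa^3)$.

*(iv)* $\mathcal L_t(W)=\phi_0\gamma^{-1}\,\mathbb E_t|D(y)|+O(\kappa^2)$.

*Proof.* If $\kappa\ge1/4$, every term is bounded by a constant times the stated error. Assume $\kappa<1/4$. Fix $y$, put $h=H(y)$, and define
$$
I_\ell(h)=\int_0^\infty w^\ell\varsigma(-w-h)\,dw\le C(1+|h|)^{\ell+1}.
$$
By (B.1), the integral of $|z|^\ell\bar P$ over the half-line of sign $s$ lies between the two numbers
$$
\big((1\pm2\kappa)\gamma\big)^{-\ell-1}I_\ell(sh).
$$
Both are at most $C(\kappa(1+\|y\|))^{\ell+1}$. Since $\phi(z)e^{L|z|}$ is bounded, (i) follows. Using also $|\phi(z)-\phi_0|\le|z|$, we get
$$
\int_{\operatorname{sign}z=s}|z|^\ell\bar P\,\phi(z)\,dz=\phi_0\gamma^{-\ell-1}I_\ell(sh)+O\big((\kappa(1+\|y\|))^{\ell+2}\big).
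$$
Now $I_0(h)=\log(1+e^{-h})$, $I_1'=-I_0$ and $I_1(0)=\pi^2/12$. Hence
$$
I_0(h)-I_0(-h)=-h,\qquad I_1(h)+I_1(-h)=\pi^2/6+h^2/2.
$$
Averaging over $y$ gives (ii) and (iii).

For (iv), apply (B.1) to $D$. Given $y$, the misclassified values of $z$ are sandwiched between two intervals with endpoint $0$ and lengths $|D(y)|/((1\pm2\kappa)\gamma)$. Integrate $\phi$ over these intervals and average over $y$. ∎

**Lemma B.2 (Style loss).** *On the space of styles, $S_t(\beta)\ge c\|\beta\|$, and $S_t$ has a positive definite Hessian and a unique minimizer. With $d=\|\beta-\beta_t^\star\|$,*
$$
\|\beta-\eta\nabla S_t(\beta)-\beta_t^\star\|^2\le d^2-c\eta\min(d^2,d).
$$

*Proof.* The integrand of $S_t$ is at least $\min_{b,a}\rho_{t,b}(a)$ times the range of the scores in the correct class. The expected range is a seminorm in $\beta$. It vanishes only if the rows agree within each class, that is, only at $\beta=0$. This proves the first claim.

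The Hessian in direction $U$ is the expected variance of $\langle U_a,x\rangle$ under the policy conditioned on the correct class. It is positive for the same reason, so there is a unique minimizer. By compactness for $d\le1$ and convexity for $d>1$,
$$
\langle\nabla S_t(\beta),\beta-\beta_t^\star\rangle\ge S_t(\beta)-S_t(\beta_t^\star)\ge c\min(d^2,d).
$$
The variance is at most $\|Ux\|^2/2$, so $\nabla S_t$ is $(1+\|\mu_t\|^2)/2$-Lipschitz. Cocoercivity of the gradient and (1) give $\eta\|\nabla S_t\|^2\le\langle\nabla S_t,\beta-\beta_t^\star\rangle$. Expanding the square finishes the proof. ∎

The Hessian of $X\mapsto\cosh\|X\|$ has operator norm at most $\cosh\|X\|$. For a centered random vector $\xi$, Taylor's formula therefore gives
$$
\mathbb E\cosh\|X+\xi\|\le\big(1+\tfrac12\mathcal N(\xi)\big)\cosh\|X\|,\qquad\mathcal N(\xi):=\mathbb E\big[\|\xi\|^2e^{\|\xi\|}\big].\tag{B.2}
$$

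**Lemma B.3 (Minibatch noise).** *Let $G_1,\dots,G_B$ be independent copies of a vector $G$ with $\|G\|\le2\|x\|$. Then $\xi=\frac\eta B\sum_i(G_i-\mathbb EG)$ satisfies*
$$
\mathcal N(\xi)\le C\eta\epsilon\,\mathbb E\big[\|G\|^2e^{8\|G\|}\big]\le C\eta\epsilon .
$$

*Proof.* Apply (B.2) to the $B$ summands of $2\xi$ in turn. Using $\eta\le2$, and convexity to remove the centering,
$$
\mathbb E\cosh(2\|\xi\|)\le\exp\big(8\eta\epsilon\,\mathbb E[\|G\|^2e^{8\|G\|}]\big).
$$
The exponent is bounded, and $w^2e^w\le C(\cosh2w-1)$ for $w\ge0$. ∎

For $B=\infty$ the noise is zero, so the conclusion holds with $\epsilon=0$.

**Lemma B.4 (One-step drift).** *Given $c_0,C_0>0$, there are $\theta,c,C>0$ such that $V(X)=\cosh(\theta\|X\|)-1$ has the following property. Let $\chi,\psi\in[0,C_0]$, let $\xi$ be centered, and suppose that*
$$
\|\bar X\|^2\le\|X\|^2-\chi\big(c_0\min(\|X\|^2,\|X\|)-\psi\big),\qquad\mathcal N(\xi)\le\chi\psi .
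$$
*Then $\mathbb EV(\bar X+\xi)\le(1-c\chi)V(X)+C\chi\psi$.*

*Proof.* Take $\theta=\min(1,c_0/(4C_0))$ and put $d=\|X\|$. By (B.2),
$$
\mathbb EV(\bar X+\xi)\le(1+\theta^2\chi\psi/2)V(\bar X)+\chi\psi.
$$
Suppose first that $c_0\min(d^2,d)>2\psi$. Then $\|\bar X\|\le d-\chi c_0\min(d,1)/4$. On $(0,d]$, the logarithmic derivative of $\cosh(\theta w)-1$ is $\theta\coth(\theta w/2)\ge\theta/\min(d,1)$. Hence $V(\bar X)\le e^{-\theta c_0\chi/4}V(X)$, and the expectation is at most $e^{-\theta c_0\chi/8}V(X)+\chi\psi$.

Otherwise $d^2\le C\psi$, so $V(X)\le C\psi$. Since $\|\bar X\|^2\le d^2+\chi\psi$, the expectation is at most $V(X)+C\chi\psi$. This has the required form after enlarging $C$. ∎

Each application of Lemma B.4 below has its own $\theta$.

## Appendix C. Proofs of the main results

Let $k=\tau/\eta$ be the total number of steps. The channels after $j$ steps are $\gamma_j,v_j,\beta_j$, and $\mathbb E^j$ denotes expectation given those steps. The next step uses task $t(j)$, with the convention $t(k)=t(k-1)$. An event is *negligible* if its probability is at most $C\tau^{-20}$.

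We use the following maximal inequality. If $U_j\ge0$, $U_0\le C$ and $\mathbb E^jU_{j+1}\le U_j+C\eta$, then $U_j+C\eta(k-j)$ is a nonnegative supermartingale. So for $\tau\ge1$,
$$
\Big\{\max_{j\le k}U_j>\tau^{21}\Big\}\quad\text{is negligible.}\tag{C.1}
$$

### C.1 Proof of Theorem 1

Every sample gradient has norm at most $2\|x\|$. Hence, for fixed $q$,
$$
\mathbb E(|\gamma_j|+n_j)^q\le C(1+j\eta)^q.\tag{C.2}
$$
We may therefore assume that $\tau$ is large. Steps 1–4 apply to every schedule, whatever the length of its last task.

**Step 1: style and offset are small relative to the margin.** Let $\tilde\gamma=\max(\gamma,1)$. Let $X$ be the matrix with channels $(0,v,\beta)$. It is an orthogonal projection of $W$, and $\|X\|^2=\frac M2\|v\|^2+\|\beta\|^2$.

By (3) and Lemma B.2, $f_t\ge c\|\beta\|$. Also
$$
f_t\ge\mathbb E_t(-sH)_+\ge\mathbb E_t\big(-s\langle v,y\rangle-\tilde\gamma|z|\big)_+-C\|\beta\|.
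$$
The event $\{|z|\le\tilde\gamma^{-1/2},\ -s\langle v,y\rangle\ge\|v\|\}$ has probability between $c\tilde\gamma^{-1/2}$ and $\tilde\gamma^{-1/2}$. On it, the last integrand is at least $\|v\|-\sqrt{\tilde\gamma}$. Together these bounds give $f_t(W)\ge c\|X\|/\sqrt{\tilde\gamma}-C$.

Since $\gamma\ge\gamma_0$, we have $f_t(W-X)\le C$. Convexity of $f_t$ now yields
$$
\langle\nabla f_t(W),X\rangle\ge c\|X\|/\sqrt{\tilde\gamma}-C.
$$
The gradient of $f_t$ is bounded. Thus Lemmas B.3 and B.4 apply to the step from $X_j/\sqrt{\tilde\gamma_j}$ to $X_{j+1}/\sqrt{\tilde\gamma_j}$, with $\chi=\eta/\tilde\gamma_j$ and $\psi=C$.

Because $\tilde\gamma_{j+1}\ge\tilde\gamma_j$, the process $U_j=V(X_j/\sqrt{\tilde\gamma_j})$ satisfies the hypothesis of (C.1). Off a negligible event, $n_j^2\le C\tilde\gamma_j\log^2\tau$ for all $j\le k$. In particular, all the events
$$
\mathcal E_j=\{n_j^2\le\tau^{0.01}\tilde\gamma_j\},\qquad j\le k,\tag{C.3}
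$$
then hold.

**Step 2: locating the margin.** Let $j_0=k-\lfloor\tau^{3/5}/\eta\rfloor$. We claim that, off a negligible event,
$$
c\tau^{1/3}\le\gamma_{j_0}\le\gamma_k\le\min(2\gamma_{j_0},\tau^{0.52}).\tag{C.4}
$$
The increment $\Delta_j=\gamma_{j+1}-\gamma_j\ge0$ is an average of copies of $\lambda|z|\bar P$. Jensen's inequality and Lemma B.1(i) give
$$
\mathbb E^je^{\Delta_j}\le1+C\eta\min(1,\kappa_j^2).\tag{C.5}
$$
For $\Gamma\ge1$, we also have
$$
\mathbb E^je^{-\Delta_j}\le1-c\eta\Gamma^{-2}\qquad\text{whenever }\gamma_j,n_j\le\Gamma.\tag{C.6}
$$
Indeed, for each $y$ some sign $s$ has $sH(y)\le0$. On that side, (B.1) gives $\bar P\ge\varsigma(-3)$ for $|z|\le1/\Gamma$. Integrating over this interval and applying Jensen's inequality proves (C.6).

Fix a sign and an interval $I$ of indices. Suppose $\mathbb E^je^{\pm\Delta_j}\le e^{\psi}$ on events $F_j$ determined by the first $j$ steps. Markov's inequality for the exponential supermartingale gives
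$$
\sum_{j\in I}\mathbf 1_{F_j}(\pm\Delta_j-\psi)\le20\log\tau
$$
off a negligible event. We use this three times.

1. Take $F_j=\mathcal E_j\cap\{\gamma_j\le\tau^{1/3}\}$ and $I=[0,j_0)$. By (C.6), either $\gamma_{j_0}>\tau^{1/3}$ or $\gamma_{j_0}-\gamma_0\ge c\tau^{1/3}-20\log\tau$.
2. Take $F_j=\mathcal E_j\cap\{\gamma_j\ge\tau^{1/2}\}$ and $I=[0,k)$. By (C.5), the margin gains at most $C\tau^{0.51}$ after passing $\tau^{1/2}$. Since $\sum_j\mathbb E(e^{\Delta_j}-1)\le C\tau$, the event that some increment exceeds $21\log\tau$ is negligible. Hence $\gamma_k\le\tau^{0.52}$.
3. Take $F_j=\mathcal E_j\cap\{\gamma_j\ge c\tau^{1/3}\}$ and $I=[j_0,k)$. By (C.5), $\gamma_k-\gamma_{j_0}\le C\tau^{0.61-1/3}=o(\tau^{1/3})$.

This proves (C.4). The argument used only $\Delta_j\ge0$, (C.3), (C.5) and (C.6).

**Step 3: recursions in the final window.** Condition on the first $j_0$ steps, and suppose that $\bar\gamma:=\gamma_{j_0}\in[c\tau^{1/3},\tau^{0.52}]$. Let $\mathcal O_j$ be the event that $\mathcal E_i$ holds and $\gamma_i\le2\bar\gamma$ for all $j_0\le i\le j$. On $\mathcal O_j$,
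$$
\kappa_j^2\le C\tau^{-0.32},\qquad n_j\le C\tau^{0.265}.
$$
Work on this event. With $t=t(j)$, define
$$
d_j=\|\beta_j-\beta_t^\star\|,\qquad d_j'=\|v_j-v_t^\star\|,\qquad V_j=V(\beta_j-\beta_t^\star),\qquad Q_j=d_j'^2+d_j'^4 .
$$
In the next two recursions the center is held fixed during the step.

By (3) and Lemma B.1(i), $\|\nabla_\beta f_t-\nabla S_t\|\le2\mathbb E_t[\bar P\|x\|]\le C\kappa_j$. By Lemma B.2, the squared distance from $\mathbb E^j\beta_{j+1}$ to $\beta_t^\star$ is at most
$$
d_j^2-c\eta\min(d_j^2,d_j)+C\eta(\kappa_jd_j+\kappa_j^2).
$$
We absorb the term $\kappa_jd_j$ by Young's inequality when $d_j\le1$, and by the smallness of $\kappa_j$ when $d_j>1$. Lemmas B.3 and B.4 then give
$$
\mathbb E^jV_{j+1}\le(1-c\eta)V_j+C\eta(\epsilon+\kappa_j^2).\tag{C.7}
$$

For the offset, put $\chi=\eta/\bar\gamma$ and write $v_{j+1}-v_t^\star=\bar X+\xi$ with $\xi$ conditionally centered. By (2), Lemma B.1(ii) and the definition of $v_t^\star$,
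$$
\bar X=\Big(I-\frac{\lambda\phi_0}{\gamma_j}\Sigma_t\Big)(v_j-v_t^\star)+O\big(\chi(d_j+n_j\kappa_j)\big).
$$
Here $n_j\kappa_j\le C/\bar\gamma+C\kappa_j(d_j+d_j')$. Since $\Sigma_t\succeq I$ and $\kappa_j$ is small,
$$
\|\bar X\|\le(1-c\chi)d_j'+C\chi(d_j+1/\bar\gamma).
$$
By convexity, $\|\bar X\|^q\le(1-c\chi)d_j'^q+C\chi(d_j+1/\bar\gamma)^q$ for $q=2,4$.

Lemmas B.3 and B.1(i) give $\mathcal N(\xi)\le C\chi\epsilon n_j$. We also have $\|\bar X\|\le Cn_j$ and
$$
\mathbb E^j\|\bar X+\xi\|^4\le\|\bar X\|^4+8\|\bar X\|^2\,\mathbb E^j\|\xi\|^2+3\,\mathbb E^j\|\xi\|^4.
$$
Since $d_j^2+d_j^4\le CV_j$, noise adds at most $C\chi\epsilon n_j^3\le C\chi\epsilon(1+Q_j+V_j)$ to $\mathbb E^jQ_{j+1}$. For $\epsilon_0$ small enough, we conclude that
$$
\mathbb E^jQ_{j+1}\le(1-c\chi)Q_j+C\chi(V_j+\epsilon+\tau^{-2/3}).\tag{C.8}
$$

**Step 4: iterating the recursions.** Let $\bar V_j$ and $\bar Q_j$ be the expectations of $V_j\mathbf 1_{\mathcal O_j}$ and $Q_j\mathbf 1_{\mathcal O_j}$ under the conditioning of Step 3. The events $\mathcal O_j$ decrease, so (C.7) and (C.8) pass to these expectations.

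A change of task moves the centers by a bounded amount. It therefore multiplies $1+V_j$ and $1+Q_j$ by at most a constant, and this happens at most $T$ times. Throughout the window, $\bar V_j\le\exp(C\tau^{0.265})$ and $\bar Q_j\le C\tau^2$.

Divide the window into four nearly equal parts. Over each part, the contraction factors in (C.7) and (C.8) are at most $e^{-c\tau^{0.6}}$ and $e^{-c\tau^{0.08}}$, respectively. So $\bar V_j\le C$ after the first part, and $\bar Q_j\le C$ after the second. On the second half of the window, $n_j^4\mathbf 1_{\mathcal O_j}$ thus has bounded expectation, and $\kappa_j^2\mathbf 1_{\mathcal O_j}$ has expectation at most $C\tau^{-2/3}$.

Suppose now that the window lies within one task. Then (C.7) gives $\bar V_j\le C(\epsilon+\tau^{-2/3})$ after the third part, and (C.8) gives the same bound for $\bar Q_k$.

The negligible events contribute at most $C\tau^{-6}$ to these fourth moments, by Cauchy–Schwarz and (C.2). We have proved that
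$$
\mathbb E\,n_k^4\le C,\qquad\mathbb P(\gamma_k<c\tau^{1/3})\le C\tau^{-20}\tag{C.9}
$$
for every schedule, and that part (i) holds when $\tau_T\ge\tau^{3/5}$.

**Step 5: the cube of the margin.** We apply Step 4 to every initial segment of the schedule. Define $E_j$ by
$$
\gamma_{j+1}^3-\gamma_j^3=\eta K_{t(j)}+3\gamma_j^2(\Delta_j-\mathbb E^j\Delta_j)+E_j .
$$
Suppose $\gamma_j\ge\max(1,c(j\eta)^{1/3})$. Lemma B.1(iii) and (4) give
$$
3\gamma_j^2\,\mathbb E^j\Delta_j=\eta K_{t(j)}+O\big(\eta n_j(d_j+d_j')+\eta n_j^3/\gamma_j\big).
$$
Lemma B.1(i) gives $\mathbb E^j[3\gamma_j\Delta_j^2+\Delta_j^3]\le C\eta n_j^4/\gamma_j$.

The complementary event has probability at most $C(1+j\eta)^{-20}$, and on it $\mathbb E^j|E_j|\le C\eta(1+j\eta)^{2/3}$. Hence (C.9) gives $\mathbb E|E_j|\le C\eta$ for all $j$. Once the current task has run for time $\tau^{3/5}$, part (i) improves this to
$$
\mathbb E|E_j|\le C\eta\big(\sqrt\epsilon+(1+j\eta)^{-1/3}\big).
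$$
Therefore $\sum_j\mathbb E|E_j|\le C(\tau^{3/5}+\sqrt\epsilon\,\tau+\tau^{2/3})$.

By Lemma B.1(i), the martingale increment $3\gamma_j^2(\Delta_j-\mathbb E^j\Delta_j)$ has conditional variance at most $C\eta\epsilon(1+|\gamma_j|n_j^3)$. Hölder's inequality, (C.2) and (C.9) bound the expectation of this by $C\eta\epsilon\tau$. The martingale sum thus has $L^2$ norm at most $C\sqrt\epsilon\,\tau$. Summing over $j$ proves part (ii). ∎

### C.2 Proof of Theorem 2

**Step 1: the SFT error.** Let $\Gamma^3=\sum_{t=2}^TK_t\tau_t$, which has order $\tau$. On $\{\gamma_k\ge c\tau^{1/3}\}$, Lemma B.1(iv) and the Lipschitz dependence of $D$ on $(v,\beta)$ give
$$
\Big|\mathcal L_r(W_T)-\frac{A_{r,T}}\Gamma\Big|\le C\Big(\frac{n_k^2}{\tau^{2/3}}+\frac{d_k+d_k'}{\tau^{1/3}}+\frac{|\gamma_k^3-\Gamma^3|}{\tau^{4/3}}\Big).
$$
Theorem 1 and (C.9) now prove (ii).

**Step 2: the restoring force under RFT.** Under (a), we have $\beta_j=0$, $v_0=0$ and $\gamma_j\ge\gamma_0>0$. Pairing $z$ with $-z$ in (2), the conditional mean of the next offset is $\bar X=v-\lambda\mathbb E_t[J(\langle v,y\rangle)y]$, where
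$$
J(w)=\int_0^\infty\phi(z)\big[\varsigma'(\gamma z-w)-\varsigma'(\gamma z+w)\big]\,dz .
$$
The function $J$ is odd. For $w\ge0$ its integrand is nonnegative, and $J(w)\le w/4$. By (1), we can therefore write $\bar X=(I-\lambda N)v$ with $0\preceq\lambda N\preceq I$. It follows that
$$
\|\bar X\|^2\le\|v\|^2-\lambda\,\mathbb E_t\big[\langle v,y\rangle J(\langle v,y\rangle)\big].
$$
For $0\le w\le\gamma/2$, restricting the integral to $z\le2$ gives
$$
J(w)\ge\frac{\phi(2)}\gamma\int_{-w}^{w}\big[\varsigma'(h)-\varsigma'(2\gamma+h)\big]\,dh\ge\frac{c\min(w,1)}{\gamma}.
$$
The last step uses $2\gamma+h\ge|h|+\gamma_0$.

Put $\ell=\min(\|v\|,\gamma)$ and $\chi=\eta/\max(\|v\|,\gamma)\le C\eta$. If $v\ne0$, the density of $\langle v,y\rangle$ is at least $c/\|v\|$ on $[\ell/4,\ell/2]$. This gives the first bound in
$$
\|\bar X\|^2\le\|v\|^2-c\chi\min(\ell^2,\ell),\qquad\mathcal N(\xi)\le C\chi\epsilon,\tag{C.10}
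$$
where $\xi$ is the noise in the offset. The second bound follows from Lemma B.3, because integrating first along $\Delta\alpha$ gives
$$
\mathbb E_t\big[\varsigma'(\langle\Delta\alpha,x\rangle)\|x\|^2e^{8\|x\|}\big]\le C/\|\Delta\alpha\|.
$$

**Step 3: preliminary RFT bounds.** By (C.10), $\mathbb E\|v_j\|^2\le C\epsilon\tau$ for $j\le k$. An error requires $z$ to lie between $0$ and $-\langle v,y\rangle/\gamma$, so
$$
\mathcal L_r(W_T)\le C\|v_k\|/\gamma_k.\tag{C.11}
$$
This proves (i) for bounded $\tau$. Assume from now on that $\tau$ is large.

Take $q=2200$. Taylor's formula and (C.10) give
$$
\mathbb E^j\|v_{j+1}\|^{2q}\le\|\bar X\|^{2q}+C\chi\epsilon\big(1+\|v_j\|^{2q-2}\big).
$$
If $\|v_j\|\ge1$, then $\|\bar X\|^{2q}\le\|v_j\|^{2q}-c\chi\|v_j\|^{2q-2}$. This absorbs the noise term when $\epsilon_0$ is small. If $\|v_j\|<1$, the noise term is at most $C\eta$. So (C.1) applies to $\|v_j\|^{2q}$. Off a negligible event, $n_j^2\le\tau^{0.01}$ for all $j\le k$, which implies (C.3).

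Bound (C.5) holds for RFT because $\varsigma'(H)\le\bar P$. For (C.6), note that $\|\Delta\alpha\|\le2\Gamma$. The set $\{\|x\|\le1,\ |H(x)|\le2\}$ therefore has volume at least $c/\Gamma$. For small $c'$, at least half of this volume has $|z|\ge c'/\Gamma$. The prompt density is bounded below on the unit ball, so $|z|\varsigma'(H)\ge c/\Gamma$ with probability at least $c/\Gamma$. This proves (C.6), and hence (C.4), for RFT.

**Step 4: the final RFT window.** Define $\bar\gamma$ and $\mathcal O_j$ as in Appendix C.1, with $\{n_j^2\le\tau^{0.01}\}$ in place of $\mathcal E_j$. Include in $\mathcal O_j$ the requirement $\bar\gamma\in[c\tau^{1/3},\tau^{0.52}]$.

On $\mathcal O_j$ we have $\|v_j\|\le\gamma_j\le2\bar\gamma$. Thus (C.10) and Lemma B.4 give
$$
\mathbb E^jV(v_{j+1})\le(1-c\eta/\bar\gamma)V(v_j)+C\epsilon\eta/\bar\gamma .
$$
On $\mathcal O_{j_0}$ we have $V(v_{j_0})\le\|v_{j_0}\|^2\exp(\tau^{0.005})$. Iterating conditionally on the first $j_0$ steps and then averaging,
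$$
\mathbb E\big[\|v_k\|^2\mathbf 1_{\mathcal O_k}\big]\le C\epsilon\tau\exp(\tau^{0.005}-c\tau^{0.08})+C\epsilon\le C\epsilon .
$$
By (C.11), the event $\mathcal O_k$ contributes at most $C\sqrt\epsilon\,\tau^{-1/3}$ to the expected error. Its complement is negligible and contributes at most $C\sqrt{\epsilon\tau}\,\tau^{-10}$, by Cauchy–Schwarz. This proves (i).

Part (iii) follows from (i) and (ii), after decreasing $\epsilon_0$. ∎

### C.3 Proof of Theorem 3

**Step 1: reduction to two coordinates.** Every orthogonal map that fixes $u$ and $\mu_t$ preserves $S_t$. By uniqueness, the rows of $\beta_t^\star$ lie in the span of these two vectors. If $m=0$, this gives $v_t^\star=0$ and $D_t^\star=0$.

Let $m>0$ and $Y=\langle y,\mu_t\rangle/m$. After reflecting $z$ in class 0, the loss $S_t$ is the average of the objectives (6) for $\rho_0$ and $\rho_1$.

The function $\operatorname{lse}(\omega(\rho_1)Y)-\operatorname{lse}(\omega(\rho_0)Y)$ differs from $g_{\beta_t^\star}(y)$ by a linear function of $y$. By our normalization, it is orthogonal under $\mathbb E_t$ to every linear function of $y$. It therefore equals $H_t^\star(y)$. Replacing $\operatorname{lse}$ by $\max$ shows that $D_t^\star(y)$ equals $\delta_+Y$ for $Y>0$ and $\delta_-Y$ for $Y<0$. This proves (7).

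Write $\bar z=\mathbb EZ=\sqrt{2/\pi}$ and $P=\operatorname{softmax}(\zeta Z+\omega Y)$. The minimizer of (6) is characterized by
$$
\mathbb E[PZ]=\bar z\rho,\qquad\mathbb E[PY]=m\rho.\tag{C.12}
$$
If $\delta_+=\delta_-=0$, then $\omega(\rho_0)$ and $\omega(\rho_1)$ have the same range $\max\omega-\min\omega$. Steps 2 and 3 compare these ranges.

**Step 2: part (ii).** A uniform $\rho$ has constant $\omega$. Conversely, suppose $\omega$ is constant. Then $P$ depends only on $Z$, and (C.12) gives $\mathbb EP=\rho$ and $\operatorname{Cov}(P,Z)=0$. If $\zeta$ were not constant, a coordinate of $P$ with the largest $\zeta_a$ would increase strictly in $Z$, a contradiction. So $\rho$ is uniform. The range is therefore zero exactly for uniform $\rho$, which proves (ii).

**Step 3: part (i).** Let $\varrho\in[1/M,1)$ be the probability of the favored token. By symmetry, the other tokens share one row. In this step, let the scalars $(\zeta,\omega)$ denote the favored row minus the shared row. With $\Lambda=\zeta Z+\omega Y-\log(M-1)$, equations (C.12) become
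$$
\mathbb E[\varsigma(\Lambda)Z]=\varrho\bar z,\qquad\mathbb E[\varsigma(\Lambda)Y]=\varrho m.\tag{C.13}
$$
The solution is smooth in $\varrho$ by the implicit function theorem, and it vanishes only at $\varrho=1/M$. We show that $d\omega/d\varrho>0$ for $\varrho>1/M$.

Let $\nu[\cdot]$ be expectation under the law reweighted by $\varsigma'(\Lambda)$. Differentiating (C.13) and applying Cramer's rule, we find that $d\omega/d\varrho$ has the sign of $m\,\nu[Z^2]-\bar z\,\nu[ZY]$.

Let $R(w)=\int_0^\infty e^{-wh-h^2/2}\,dh$ be Mills' ratio, and put $\Theta=1-\bar zR$. Then $\Theta(0)=0$ and $(\Theta\phi)'(w)=-(w-\bar z)\phi(w)$. Integration by parts in (C.13) gives
$$
\zeta\,\mathbb E[\Theta(Z)\varsigma'(\Lambda)]=\bar z\,(\varrho-\mathbb E\varsigma(\Lambda)),\qquad\omega\,\mathbb E\varsigma'(\Lambda)=m\,(\varrho-\mathbb E\varsigma(\Lambda)).
$$
So $\omega=\zeta m\vartheta/\bar z$, where $\vartheta=\nu[\Theta(Z)]$. In particular $\zeta\ne0$. Two more integrations by parts give
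$$
\mathbb E[Z(Y-m)\varsigma'(\Lambda)]=\omega\,\mathbb E[Z\varsigma''(\Lambda)],\qquad\mathbb E[(Z^2-1)\varsigma'(\Lambda)]=\zeta\,\mathbb E[Z\varsigma''(\Lambda)].
$$
With $w=\nu[Z^2]^{1/2}$, these identities yield
$$
m\,\nu[Z^2]-\bar z\,\nu[ZY]=m\,\Xi,\qquad\Xi:=\vartheta+(1-\vartheta)w^2-\bar z\,\nu[Z].
$$
It remains to prove $\Xi>0$. The function $R$ is decreasing and convex, and $\nu[Z]\le w$. Jensen's inequality therefore gives $1-\vartheta\ge\bar zR(w)$.

Suppose $w\le1$. Then $1-\vartheta\ge\bar zR(1)=2\sqrt e\,\Phi(-1)>0.52$. Also $\Theta(h)\ge\bar zh-h^2/2$ for $h\ge0$, because $\Theta'(0)=\bar z$ and $\Theta''\ge-1$ there. Hence $\Xi\ge(1-\vartheta-\frac12)w^2>0$.

Suppose $w>1$. We use the inequality $R(w)\ge w/(1+w^2)$ of Gordon (1941):
$$
\Xi=1+(1-\vartheta)(w^2-1)-\bar z\,\nu[Z]\ge1-\frac{2\bar zw}{1+w^2}\ge1-\bar z>0.
$$

The range $|\omega|$ is thus strictly increasing in $\varrho$, so $\Delta_\rho\ne0$ implies $A_{r,t}>0$. If $\Delta_\rho=0$, the two teachers agree up to a permutation, and $\delta_\pm=0$.

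**Step 4: part (iii).** Return to vector-valued $\zeta$ and $\omega$. Put $\iota=1/m$ and $\theta=m\omega$, and write $Y=m(1+\iota G)$ with $G\sim N(0,1)$. Normalize $\sum_a\zeta_a=0$. With $P=\operatorname{softmax}(\zeta Z+\theta(1+\iota G))$, the defining equations are
$$
\mathbb E[PZ]=\bar z\rho,\qquad\mathbb E[P(1+\iota G)]=\rho,\qquad\mathbb E\big[(1+\iota G)\operatorname{lse}(\theta(1+\iota G))\big]=0 .
$$
They are smooth in all variables and even in $\iota$. The coordinate sums of the first two hold identically, so there are $2M-1$ equations in $2M-1$ unknowns. At $\iota=0$ they have the solution $\zeta=0$, $\theta=l$.

Let $\mathsf J=\operatorname{diag}\rho-\rho\rho^\top$, whose kernel consists of the constant vectors. The linearized system is
$$
\mathsf J(\dot\zeta+\bar z\dot\theta)=0,\qquad\mathsf J(\bar z\dot\zeta+\dot\theta)=0,\qquad\langle\rho,\dot\theta\rangle=0.
$$
It has only the zero solution because $\bar z^2\ne1$. By the implicit function theorem, the solution is smooth in $(\iota,\rho)$ and even in $\iota$. Hence
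$$
\zeta=\iota^2\zeta'+O(\iota^4),\qquad\theta=l+\iota^2\theta'+O(\iota^4).
$$
Put $\tilde l=l+\mathsf H$, so that $\langle\rho,\tilde l\rangle=0$, and take squares entrywise. The terms of order $\iota^2$ in the three equations give
$$
\mathsf J\big(\zeta'/\bar z+\theta'+\tfrac12\tilde l^2\big)=0,\qquad\mathsf J\big(\bar z\zeta'+\theta'+\tfrac12\tilde l^2+\tilde l\big)=0,\qquad\big\langle\rho,\theta'+\tfrac12\tilde l^2\big\rangle=\mathsf H .
$$
Solving, $\theta'=\mathsf H-\tilde l/(1-\bar z^2)-\tilde l^2/2$, which is (8). In particular,
$$
m\delta_+\to\log\frac{\max\rho_1}{\max\rho_0},\qquad m\delta_-\to\log\frac{\min\rho_1}{\min\rho_0}.
$$

**Step 5: part (iv).** Choose $\rho_0$ with strictly decreasing positive entries. Obtain $\rho'$ by moving a little mass from its third entry to its second. Since $M\ge4$, the two vectors have the same maximum and minimum. Their entropies differ.

Now vary the first and last entries of $\rho'$, compensating in the second, and use the result as $\rho_1$. At $\iota=0$, the map from these two entries to $(m\delta_+,m\delta_-)$ vanishes at $\rho'$ and has an invertible diagonal Jacobian. The implicit function theorem gives teachers $\rho_1(\iota)\to\rho'$ with $\delta_+=\delta_-=0$.

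Suppose that $\max\rho_1(\iota)=\max\rho_0$ along a sequence $\iota\downarrow0$, and let $l_1$ be the logarithm of this common value. Dividing $m\delta_+=0$ by $\iota^2$ and passing to the limit, we find that the coefficient of $m^{-2}$ in (8), for the first token, is the same for $\rho'$ and $\rho_0$. But entropy is always at least $-l_1$, and this coefficient is strictly decreasing in $\mathsf H\ge-l_1$. This contradiction proves (iv). ∎

### C.4 Proof of Theorem 4

In this proof, constants do not depend on the teacher. Since $\bar\Delta\le4\|\tilde\rho\|$, the hypothesis gives $\|\tilde\rho\|\le4c_*$.

Let $m=\|\mu_2\|$. Population updates keep the rows in the span of $u$ and $\mu_2$, because the remaining prompt coordinates are centered and independent of these two. We may therefore write $x=(z,y)$ with a scalar $y\sim N(m,1)$ and treat $v$ as a scalar.

Steps 1 and 2 assume that $|v|+\|\beta\|\le\min(1,\gamma_0/4)$. Step 3 shows that this holds along the trajectory. Under this assumption,
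$$
|vy+g_\beta(x)|\le\gamma|z|/2+2|y|,\qquad|g_\beta(x)|\le\|\beta\|^2\|x\|^2.\tag{C.14}
$$
The second bound holds because the styles sum to zero in each class, so $g_\beta$ has no linear term.

**Step 1: offset and margin.** We have $s\bar P=\mathbf 1\{z>0\}-\varsigma(H)$ and $\mathbb E_2[(\mathbf 1\{z>0\}-\varsigma(\gamma z))y]=0$. Thus
$$
v^+=v-\lambda\,\mathbb E_2[\Upsilon\,(vy+g_\beta)\,y],\qquad\Upsilon=\int_0^1\varsigma'\big(\gamma z+h(vy+g_\beta)\big)\,dh .
$$
By (C.14), both $\Upsilon$ and $\bar P$ lie between $\frac14e^{-3\gamma|z|/2-2|y|}$ and $e^{-\gamma|z|/2+2|y|}$. Consequently,
$$
\mathbb E_2[\Upsilon y^2]\ge c/\gamma,\qquad\mathbb E_2[\Upsilon\|x\|^3]\le C/\gamma,\qquad c/\gamma^2\le\mathbb E_2[|z|\bar P]\le C/\gamma^2.
$$
Put $\chi=\lambda\mathbb E_2[\Upsilon y^2]$. This is at most $1/2$, by (1) and $\Upsilon\le1/4$. Using $\gamma\ge\gamma_0$, we obtain
$$
|v^+|\le(1-\chi)|v|+C\chi\|\beta\|^2,\qquad c\eta\le(\gamma^+)^3-\gamma^3\le C\eta.\tag{C.15}
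$$

**Step 2: linearizing the style.** For $a\in\mathcal A_b$, let $P_b$ be the policy's probability of class $b$, and let $p_a$ be its probability of $a$ given that class. The style update is
$$
\beta_a^+=\beta_a+\eta\,\mathbb E_2\big[\big(\tilde\rho_a\mathbf 1\{b^\star=b\}-P_b\,(p_a-1/M)\big)x\big].
$$
Here
$$
p_a-1/M=\langle\beta_a,x\rangle/M+O(\|\beta\|^2\|x\|^2),\qquad P_1=\varsigma(\gamma z)+O\big((|v|+\|\beta\|)\|x\|\big).
$$
Reverse the sign of the first coordinate of the class-0 rows. Then every row satisfies
$$
\beta_a^+=(I-\eta N_j)\beta_a+\eta\tilde\rho_a\mathbf b+O\big(\eta(|v|+\|\beta\|)^2\big),\tag{C.16}
$$
where
$$
\mathbf b=\begin{pmatrix}\phi_0\\ m/2\end{pmatrix},\qquad N_j=\frac1M\begin{pmatrix}1/2&mh_j\\ mh_j&(1+m^2)/2\end{pmatrix},\qquad h_j=\mathbb E[z\varsigma(\gamma_jz)]\in[0,\phi_0].
$$
We have $\det(MN_j)\ge1/4$ and $MN_j=\mathbb E_2[\varsigma(\gamma_jz)xx^\top]\preceq(1+m^2)I$. By (1), it follows that $0\preceq I-\eta N_j\preceq(1-c\eta)I$.

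Define $\mathbf d_0=0$ and $\mathbf d_{j+1}=(I-\eta N_j)\mathbf d_j+\eta\mathbf b$, and put $\vartheta_j=\min(j\eta,1)$. Then $\|\mathbf d_j\|\le C_1\vartheta_j$ for a constant $C_1$.

We claim that the coordinates satisfy $\mathbf d_j^{(1)}\le2M\phi_0$ and $\mathbf d_j^{(2)}\ge0$. If these hold at step $j$, then
$$
\mathbf d_{j+1}^{(1)}\le\Big(1-\frac\eta{2M}\Big)\mathbf d_j^{(1)}+\eta\phi_0,\qquad\mathbf d_{j+1}^{(2)}\ge\Big(1-\frac{\eta(1+m^2)}{2M}\Big)\mathbf d_j^{(2)}+\eta m\Big(\frac12-\frac1\pi\Big).
$$
The claim follows by induction. The second recursion then gives $\mathbf d_j^{(2)}\ge c\vartheta_j$.

**Step 3: controlling the remainder.** We prove by induction that
$$
\|\beta_j\|\le2C_1\|\tilde\rho\|\vartheta_j,\qquad|v_j|\le C_1\|\tilde\rho\|.
$$
Suppose these bounds hold before step $j$. For small $c_*$, Steps 1 and 2 apply to all earlier iterates. Inequality (C.15) gives $|v_j|\le C\max_{i<j}\|\beta_i\|^2$. Summing the remainders in (C.16) against the contraction $1-c\eta$, we obtain
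$$
|v_j|+\|\beta_j-\tilde\rho\,\mathbf d_j^\top\|\le C\|\tilde\rho\|^2\vartheta_j.\tag{C.17}
$$
For small $c_*$, this closes the induction.

**Step 4: the error.** By (C.17), at $z=0$ and for $y>0$,
$$
D(y)/y=\mathbf d_k^{(2)}\big(\max\rho_{2,1}-\max\rho_{2,0}\big)+O(\|\tilde\rho\|^2\vartheta_k).
$$
For $y<0$, the same holds with $\min$ in place of $\max$. Since $\|\tilde\rho\|^2\le c_*\bar\Delta$, for small $c_*$ the absolute values of these two slopes sum to between $c\bar\Delta\vartheta_k$ and $C\bar\Delta\vartheta_k$.

By (B.1), the misclassified values of $z$ are sandwiched between intervals with endpoint $0$ and lengths $2|D(y)|/(3\gamma_k)$ and $2|D(y)|/\gamma_k$. Under either task, $y$ is a Gaussian of unit variance that is independent of $z$. For the upper bound we use $\phi\le\phi_0$. For the lower bound we restrict to $1\le|y|\le2$, where the intervals are bounded. This gives
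$$
c\,\bar\Delta\,\vartheta_k/\gamma_k\le\mathcal L_r(W_2)\le C\,\bar\Delta\,\vartheta_k/\gamma_k.
$$
Finally, (C.15) shows that $\gamma_k$ has order $(1+\tau)^{1/3}$. Hence $\vartheta_k/\gamma_k$ has order $\min(\tau,\tau^{-1/3})$. ∎
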